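# Packet Replication and Elimination Can Make FIFO Rings Unstable at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time-sensitive networks can replicate packets and eliminate the duplicates at every hop. We study the worst case of such cascades. Each stage has $k\ge2$ parallel FIFO servers, and each server receives from all the servers of the previous stage and drops the duplicates. Sources are leaky-bucket constrained, packets have equal lengths, and links lose packets adversarially. We show that two basic results of network calculus, the stability of the ring and "pay bursts only once", fail in this setting, even when every data unit is delivered. For every $u\in(0,1)$, there is a ring with constant-rate links, two flows with finite bursts, load at most $u$ and $O(u^{-3})$ stages, in which the delay is unbounded. The hidden constant is very large. When servers are known only through rate-latency guarantees and simultaneous arrivals can be queued in any order, we locate the stability limit of every such ring within a factor $k/(k-1)$. In that model, the critical load of the uniform ring with $h$-hop flows is asymptotic to $2k/((k-1)h)$, whereas it equals 1 without the cross-connections. In both server models, a flow that is alone in the network can suffer a delay exponential in the number of stages. Last, if a flow has its own strict service guarantee, then serving it by sequence number restores a pay-bursts-only-once bound on any acyclic flow graph, for any losses and without timeouts.

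## 1 Introduction

IEEE time-sensitive networking (TSN) and IETF deterministic networking protect critical flows by sending replicates of each packet along several paths [2], [3]. A packet-elimination function (PEF) keeps the first replicate and drops the others. Both architectures allow PEFs in relay nodes. A flow can therefore be merged and replicated again at every hop, and then survives one failure in each hop.

The same flows need guaranteed latencies. Thomas, Mifdaoui and Le Boudec [1] gave the first worst-case analysis with PEFs inside the network. They bound the traffic that leaves a PEF and feed this bound into a fixed-point analysis. They also prove that an interleaved regulator placed after PEFs can have unbounded delay. This removes a standard protection against cyclic dependencies, and raises the question of what redundancy does to a network of plain first-in, first-out (FIFO) queues.

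Without redundancy, two classical results show that hop-by-hop bounds are very pessimistic. A flow pays its burst only once along a chain of servers [4], and a ring is stable at every load below 1 [5], [6]. One could expect a finer analysis to extend both results to redundant networks. Indeed, a PEF adds no delay, a loss only removes work, and no server handles a data unit twice.

We prove that neither result extends. Our counterexamples use adversarial losses that are *masked*, which means that every data unit reaches its destination. Specifically:

- For servers described by rate-latency guarantees, we show that the hop-by-hop stability test is within a factor $k/(k-1)\le2$ of the truth on every ring (Theorem 1). The worst-case delay of a single flow grows exponentially with the number of stages (Corollary 1).
- In the same model, we find the asymptotically exact critical load of the uniform ring (Theorem 2). With two replicates and $h$-hop flows, it is $(4+o(1))/h$.
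- We show that instability at arbitrarily low load and exponential delay also occur with constant-rate store-and-forward links, in sufficiently long networks (Theorem 3).
- We examine remedies. A ring of equal-rate servers is stable at every load below 1 if one rail is lossless or if the rails are not cross-connected (Proposition 1). Re-sequencing with timeouts at every stage keeps the delay exponential (Proposition 2). Per-flow service by sequence number makes it linear (Theorem 4).

Section 2 presents a toy example, Section 3 the related work and Section 4 the model. Sections 5 and 6 treat the two server models, and Section 7 the remedies. Section 8 gives numerical values. The proofs are in the Appendix.

## 2 Illustration of the Issue Posed by Cascaded Eliminations

Consider $H$ stages, each with two servers $A$ and $B$. Every server has its own PEF and receives from both servers of the previous stage. It guarantees one packet per time unit (t.u.), but it may work faster.

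```
          +--> A ---> A ---> A --- ... A --+
 source --+      \ /    \ /                +--> destination
          |      / \    / \                |
          +--> B ---> B ---> B --- ... B --+
```

The source emits data units 1 to 6 at time 0. The links that leave an $A$ server lose the even data units, and those that leave a $B$ server lose the odd ones. Stage 1 forwards at once. Each server of stage 2 then receives all six data units, and queues first those that come from the other rail.

| Server | Queue, head first | Sent during 3 t.u., then lost | Still queued |
|---|---|---|---|
| $A$ | 2, 4, 6, 1, 3, 5 | 2, 4, 6 | 1, 3, 5 |
| $B$ | 1, 3, 5, 2, 4, 6 | 1, 3, 5 | 2, 4, 6 |

Both servers have worked at their guaranteed rate for 3 t.u., and no data unit has progressed. If they now empty their queues, then stage 3 faces the same situation.

A burst of even size $b$ is thus delayed by $(H-1)b/2$. Without the cross-connections, its delay is at most $b+H-1$. If the source keeps sending, then the new data units join the delayed burst, and each stage holds it longer than the previous one. In a ring, this growth can continue forever.

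## 3 Related Work

The closest work is [1]. Its Theorem 1 shows that, after a PEF, a flow is constrained by its upstream arrival curve shifted by the jitter over all paths. This yields upper bounds for any flow graph. Tightness is proved there for one section with two paths, and the instability result requires an interleaved regulator. Maile et al. [7] dimension the elimination function and the burst that follows a link failure. Thomas and Le Boudec [8] and Lübeck et al. [9] further study regulators after non-FIFO systems. Mohammadpour and Le Boudec [10] show that a re-sequencing timeout must cover the reordering, and that it adds to the delay in lossy networks. Our Proposition 2 iterates their observation.

Fixed-point stability tests go back to Cruz [11]. Tassiulas and Georgiadis [5] proved that the ring is stable under every work-conserving policy, and Bouillard [6] extended this to strict rate-latency service curves. FIFO is known to be unstable at arbitrarily low load in specially designed topologies, with adversarial routes [12] and with fixed flows [13]. In stochastic parallel-server systems, replication can reduce the stability region because the copies consume capacity [14]. Our definition of the load already charges every data unit to every server on its route.

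To our knowledge, neither the instability of redundant FIFO rings nor the exponential lower bounds were known. We reuse three techniques. Trajectories made of consecutive busy periods that end with an instantaneous release are standard in tight analyses [6]. Proposition 1 adapts the backward busy-period arguments used for rings [5], [6]. Theorem 4 is a deterministic form of the delay-sequence argument of packet routing [15].

## 4 System Model

### 4.1 Network and Flow Model

**Topology.** A *stage* consists of $k\ge2$ servers, one on each of $k$ *rails*. A *ladder* has stages $1,\dots,H$. A *ring* has stages $0,\dots,N-1$, and stage 0 follows stage $N-1$. Throughout the paper,
$$\theta\triangleq 1-1/k .$$

**Flows.** A flow $f$ crosses a sequence of consecutive, distinct stages. As in [1], its source generates numbered *data units*, which are transported by *packets*. All packets have length 1. The flow is $\gamma_{r_f,b_f}$-constrained, with $r_f>0$ and $b_f\ge1$: it generates at most $b_f+r_f(t-s)$ data units in any interval $[s,t]$.

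**Replication and losses.** The source sends each data unit to every server of its first stage. A server sends each packet to every server of the next stage, or to the destination if the flow ends there. Each of these connections has no delay, preserves order, and can lose any packet. Servers lose nothing.

**Elimination.** Each server has a PEF. It *accepts* the first packet that it receives for a data unit and drops the later ones. Packets that arrive at the same instant on different connections can be processed in any order.

Unless it comes from the source, an accepted packet has one *parent*, which left the previous stage at the instant of acceptance. A *chain* is a sequence of packets, each of which is the parent of the next.

### 4.2 Server Model

Servers are FIFO, except in Section 7.3. Let $a_n$ and $e_n$ be the acceptance and departure times of the $n$-th packet at a server.

A *rate-latency server* with parameters $(R,T)$ can have any FIFO behavior such that
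$$a_n\le e_n\le T+\max_{m\le n}\Big(a_m+\frac{n-m+1}{R}\Big).\tag{1}$$
This is the guarantee given by a FIFO element with service curve $R|t-T|^+$, followed by a packetizer [4, Ch. 2].

A *constant-rate server* satisfies $e_n=\max(a_n,e_{n-1})+1/R$, hence (1) with $T=0$. It models a switch that has one PEF and identical output links towards the switches of the next stage.

The servers of stage $v$ share the parameters $(R_v,T_v)$. Their *load* is
$$u_v=\frac1{R_v}\sum_{f\text{ crosses }v}r_f .$$

### 4.3 Stability

A *trajectory* is any behavior allowed by the model, with a finite but arbitrary number of data units. The delay of a delivered data unit runs from its generation to its first reception at the destination.

A network is *stable* if, for every choice of the bursts $b_f$, the delays are bounded over all trajectories. It is *unstable with masked losses* if, for some fixed bursts, the delays are unbounded over the trajectories that deliver every data unit.

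## 5 Delay and Stability with Rate-Latency Servers

### 5.1 A Two-Sided Stability Test

Define the matrix $M$ and the vector $c$ by
$$M_{vw}=\frac1{R_v}\sum_{f\text{ crosses }w\text{ before }v}r_f,\qquad c_v=T_v+\frac1{R_v}\sum_{f\text{ crosses }v}b_f ,$$
and let $\rho(M)$ be the spectral radius of $M$.

**Theorem 1** (Stability of a ring, within a factor $1/\theta$). *Consider a ring of rate-latency servers, with any finite set of flows such that $u_v\le1$ for all $v$.*

*1/ If $\rho(M)<1$, then the ring is stable, and no packet spends more than $((I-M)^{-1}c)_v$ in stage $v$.*

*2/ If $\rho(M)>1/\theta$, then the ring is unstable with masked losses.*

Item 1/ is the classical fixed-point bound [11], applied with the arrival curve of [1, Thm. 1]. The new part is Item 2/. It shows that, whenever the test of Item 1/ fails, multiplying the rates by any factor above $k/(k-1)$ makes the ring unstable.

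The proof, in Appendix A.1, makes the burst of the toy example travel around the ring. The loss pattern is static: rail $j$ delivers exactly the sequence numbers congruent to $j$ modulo $k$. A backlogged server never works more slowly than its rate, so Item 2/ also holds for strict service curves.

**Corollary 1** (Exponential delay of a single flow). *Let one $\gamma_{r,b}$-constrained flow, with $b\ge3$ an integer, be alone in a ladder of $H$ stages of rate-latency servers $(R,T)$. Let $u=r/R\le1$. Its worst-case delay $D$ satisfies*
$$\frac{b-2}{r}\Big((1+\theta u)^{H-1}-1\Big)\le D\le\frac{b+RT}{r}\Big((1+u)^H-1\Big).$$
*The lower bound holds with masked losses.*

The proof is in Appendix A.2. Reserving a FIFO queue and a rate for each flow is therefore not enough to obtain a delay that is polynomial in $H$.

### 5.2 Critical Load of the Uniform Ring

In the *uniform ring*, all servers have parameters $(R,T)$. One flow of rate $r$ starts at each stage and crosses $h$ stages, with $2\le h\le N$. The load is $u=hr/R$.

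Every row of $M$ sums to $u(h-1)/2$. Theorem 1 thus places the critical load between $2/(h-1)$ and $2/(\theta(h-1))$. For long flows, the second value is the right one.

**Theorem 2** (Asymptotically exact critical load). *For every $k\ge2$ and $\varepsilon>0$, there exists $h_0$ such that the following holds for all $N\ge h\ge h_0$. The uniform ring of rate-latency servers is*

*1/ stable if $u\le\big(\frac{2k}{k-1}-\varepsilon\big)\frac1h$,*

*2/ unstable with masked losses if $u>\frac{2k}{k-1}\cdot\frac1{h-1}$.*

**Intuition of the Proof.** A data unit that is still waiting in one server of a stage has been transmitted by at most $k-1$ others. A burst of size $W$ can therefore be held as a whole for only about $\theta W/R$ per stage. An individual packet can wait longer if traffic arrives from behind and overtakes it. A pigeonhole argument finds a time scale on which there is little such traffic. The formal proof is in Appendix A.3.

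## 6 Instability with Constant-Rate Links

The trajectories of Section 5 empty a queue instantaneously and choose the order of simultaneous arrivals. Service curves allow this, but a real link has a finite capacity. The next result uses neither freedom. The adversary controls only the sources and the losses.

**Theorem 3** (Instability at arbitrarily low load). *Let $p\ge3$ be an integer, $E=400(14p)^3$ and $b=6(280p)^2$. Consider $k\ge2$ rails of constant-rate servers with $R=1$, and any rule for ordering simultaneous arrivals.*

*1/ Take a ring with $N\ge2E$ stages and two $\gamma_{1/p,b}$-constrained flows that start at stages $0$ and $E$ and cross all the stages. Its load is $2/p$, and it is unstable with masked losses.*

*2/ A single $\gamma_{1/p,b}$-constrained flow in a ladder of $H$ stages can suffer a delay of at least $2^{\lfloor(H-1)/E\rfloor}$, with masked losses.*

**Intuition of the Proof.** Rail $A$ carries a train of back-to-back packets. Rail $B$ carries earlier replicates of some of them. At each stage, a small block of these replicates crosses over to $A$, at the head of the train. The server briefly receives at twice its rate, which pushes the train later in time. The late replicates of the same block cross over to $B$, so the block is not lost and can be used again.

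Repeating this exchange delays the train by many times its own length. Meanwhile, the sparse new traffic piles up behind it. From this traffic we form a train twice as long, and we start again. The formal proof is in Appendix A.4.

We have not optimized the constants, and these rings are far larger than deployed ones. The theorem shows that finite link capacities do not provide any safe load that is independent of the network size.

## 7 Analysis of Possible Remedies

### 7.1 Separate Rails, or One Lossless Rail

**Proposition 1** (Cases in which the ring remains stable). *Consider a ring of rate-latency servers with common parameters $(R,T)$ and loads $u_v\le u<1$. The ring is stable in each of the following cases.*

*(a) Each server sends only to the next server of its own rail. Losses are arbitrary.*

*(b) On one rail, the connections from the sources, along the rail and to the destinations are lossless. The other losses are arbitrary.*

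The proof is in Appendix A.5. For the rings of Theorems 2 and 3, instability therefore requires both the cross-connections and losses on every rail. Such losses are precisely those that the cross-connections are meant to mask.

### 7.2 Effect of Packet-Ordering Functions

A packet-ordering function (POF) holds a data unit until its predecessor has been forwarded or until a timeout expires [1]. The timeout is *safe* if, in every trajectory, no data unit reaches the POF more than one timeout after a data unit with a higher number. This is the configuration rule of [10].

**Proposition 2** (Cascaded timeouts double the delay). *In the ladder of Corollary 1, insert a POF with a safe timeout after every PEF of stages $2,\dots,H$. Then the delay can reach $2^{H-1}/R$ with masked losses, for every rate $r>0$.*

The proof is in Appendix A.6. Re-sequencing is free when every data unit reaches the POF under consideration [1, Thm. 5]. In a ladder, a data unit can reach the destination and still miss many POFs.

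### 7.3 Service by Sequence Number

In the toy example, the two servers of a stage disagree on the order of service. They can agree without waiting for missing packets.

We say that a server serves flow $f$ *by sequence number* if, whenever it starts to transmit a packet of $f$, it chooses the waiting packet of $f$ with the smallest number. It completes this packet before it starts another packet of $f$.

**Theorem 4** (The burst is paid only once). *Let a $\gamma_{r,b}$-constrained flow follow any directed acyclic graph of servers, with at most $H$ servers on any path and with arbitrary losses on the connections. Assume that every server has a PEF and serves the flow by sequence number. Assume also that it transmits at least $R(t-s-T)$ of the flow in any interval $(s,t)$ throughout which the flow is backlogged, with $R\ge r$. Then every delivered data unit has a delay of at most*
$$\frac{b-1}{R}+H\Big(T+\frac2R\Big).$$

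The proof is in Appendix A.7. The bound depends neither on the number of paths nor on the other flows, so it also holds with cyclic dependencies. The mechanism uses only the sequence number that the PEF already reads. Its cost is a sorted buffer and a service guarantee for each flow. It does not ensure in-order delivery.

## 8 Numerical Application

We take $k=2$ and rate-latency servers. The first table evaluates Corollary 1 and Theorem 4 for one flow, with $R=1$, $T=0$, $r=1/2$ and $b=10$.

| Stages $H$ | FIFO: attainable delay | FIFO: upper bound | By sequence number: upper bound |
|---|---|---|---|
| 10 | 103 | 1,134 | 29 |
| 20 | 1,094 | 66,486 | 49 |
| 30 | 10,323 | $3.9\times10^6$ | 69 |

The second table evaluates Theorem 1 on the uniform ring. With separate rails, each of these rings is stable at every load below 100%.

| Hops $h$ | Stable below | Unstable above |
|---|---|---|
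| 11 | 20% | 40% |
| 21 | 10% | 20% |
| 41 | 5% | 10% |

## 9 Conclusion

When duplicates are eliminated separately on cross-connected rails, parallel queues can serve the same data units in different orders. Adversarial losses can then waste the work of every queue without losing any data unit. As a consequence, FIFO ladders have exponential worst-case delays, and long FIFO rings are unstable at low load. With rate-latency servers, no refinement of the analysis can enlarge the rates admitted by the hop-by-hop test on such a ring by more than a factor $k/(k-1)$. Larger gains require stronger assumptions on the network, or a different mechanism such as per-flow service by sequence number.

Two questions remain open. We do not know the order of the critical load with constant-rate links. Our lower bounds also say nothing about rare, independent losses.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

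**Item 1/.** Fix a trajectory, and let $d_v$ be the longest time that a packet spends in stage $v$. A data unit of $f$ accepted at stage $v$ during $[s,t]$ was generated during $[s-\sum_w d_w,\,t]$. Here the sum is over the stages that $f$ crosses before $v$.

The packets accepted by one server carry distinct data units. Hence, for $m\le n$,
$$\frac{n-m+1}{R_v}\le c_v-T_v+(Md)_v+u_v(a_n-a_m).$$
With (1) and $u_v\le1$, this gives $d\le c+Md$. The vector $d$ is finite and $\rho(M)<1$, so iterating gives $d\le(I-M)^{-1}c$.

**Item 2/: losses.** Give each data unit the *color* $j\in\{1,\dots,k\}$ that is congruent to its sequence number modulo $k$. The connections that leave rail $j$ lose exactly the packets whose color is not $j$. The connections from the sources lose nothing. Each data unit then reaches every server on its route, and its destination.

**The wave.** Let *position* $i\ge0$ denote stage $v=i\bmod N$. Given durations $\tau_i\ge0$, set $t_0=0$ and $t_{i+1}=t_i+\tau_i$. From $t_i$ to $t_{i+1}$, the wave is at position $i$, and all the other stages forward without delay. Events at a common instant occur in the order in which we describe them.

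At time $t_i$, stage $v$ receives a *bunch* of packets from the previous stage. All those of color $j$ come from rail $j$. The server on rail $j$ can therefore queue them behind the rest of the bunch, and it does so. Data units generated during $[t_i,t_{i+1})$ by flows that cross $v$ reach it at once, and are queued behind the bunch. Each server transmits at rate $R_v$ until $t_{i+1}$, and then empties its queue instantaneously. This behavior satisfies (1).

Say that $f$ is *in transit* at $v$ if it crosses $v$ and does not start there. Let $n_{f,i}$ be the number of its data units in the bunch. Among $n$ consecutive sequence numbers, at least $n-\lceil n/k\rceil\ge\theta(n-1)$ have a color other than $j$. Suppose that, at every position,
$$\tau_i=0\qquad\text{or}\qquad R_v\tau_i\le\theta\sum_{f\text{ in transit at }v}(n_{f,i}-1).\tag{2}$$
Then, by induction on $i$, the data units of each flow in the bunch are consecutive, and no packet of color $j$ leaves rail $j$ of stage $v$ before $t_{i+1}$. The bunch thus contains everything that $f$ has generated since the wave last reached the first stage of $f$. If the wave has not yet done so, it contains everything generated since time 0.

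**Sources.** Flow $f$ generates one data unit at each nonnegative multiple of $1/r_f$. It also generates $\beta$ data units when the wave first reaches its first stage. If it is in transit at stage 0, it generates $\beta$ more at the very beginning, and these form the bunch of position 0.

Each flow is $\gamma_{r_f,2\beta+1}$-constrained. For $i<N$, every flow in transit has $n_{f,i}\ge\beta$.

**Durations.** Write $\rho=\rho(M)$. By the Perron–Frobenius theorem, there is a nonzero vector $x\ge0$ with $Mx=\rho x$. Choose $\mu>1$ such that $\theta\rho\mu^{-N}>1$, and set $\tau_i=\kappa\mu^ix_v$.

Let $F$ be the number of flows, and let $i\ge N$. A flow in transit that started at position $i'\in(i-N,i)$ has $n_{f,i}\ge r_f(t_i-t_{i'})-1$. Therefore
$$\sum_f(n_{f,i}-1)\ge\kappa\mu^{i-N}R_v(Mx)_v-2F=\rho\mu^{-N}R_v\tau_i-2F .$$
Choose $\kappa$ such that $(\theta\rho\mu^{-N}-1)R_v\kappa x_v\ge2F$ whenever $x_v>0$. Then (2) holds for all $i\ge N$.

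If $x_v>0$, then row $v$ of $M$ is nonzero, so some flow is in transit at $v$. A large enough $\beta$ thus gives (2) for $i<N$ as well.

When $x_v>0$, the bunch is nonempty and its data units are delayed by at least $\tau_i$. These durations are unbounded. Stopping the sources and the wave after any position gives a finite trajectory. ∎

### A.2 Proof of Corollary 1

Let $S_v=d_1+\dots+d_v$. The argument for Item 1/ of Theorem 1 gives $S_v\le(1+u)S_{v-1}+T+b/R$, and the upper bound follows.

For the lower bound, use the wave of Appendix A.1. The source generates $b$ data units at time 0, and one at each positive multiple of $1/r$. Stage 1 forwards at once, so $t_2=0$.

The bunch at stage $v\ge2$ has at least $b+rt_v-1$ data units. Condition (2) thus holds with $\tau_v=\theta(b-2+rt_v)/R$. Then
$$b-2+rt_{v+1}=(1+\theta u)(b-2+rt_v),$$
and the first data unit is delivered at time $t_{H+1}$. ∎

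### A.3 Proof of Theorem 2

Item 2/ follows from Theorem 1. For Item 1/, rescale time so that $R=1$.

**Constants.** Let $c_0=2/\theta-\varepsilon<4$, which we may assume to be positive. Choose an integer $K\ge2$ such that
$$\frac{\theta'c_0}{2}+\frac1K<1,\qquad\text{where }\theta'\triangleq\theta+\frac{2k+12}{K}.\tag{3}$$
Set $\Lambda=K^K$ and $h_0=4K\Lambda^2$. If $h\ge h_0$ and $u\le c_0/h$, then $u\Lambda^2\le1/K$.

Fix a trajectory, and let $b$ be the largest burst. Let $D_m$ be the longest time spent by a chain in at most $m$ consecutive stages, with $D_0=0$. Define
$$W=T+hb+r\sum_{m=0}^{h-1}D_m .$$
As in Appendix A.1, at most $W-T+u(t-s)$ distinct data units are accepted in one stage during $[s,t]$. Hence no packet spends more than $W$ in a stage.

If $m$ attains the maximum in (1), then $a_n-a_m\le n-m\le W+u(a_n-a_m)$. Since $u\le1/2$, this gives
$$e_n-a_m\le3W.\tag{4}$$

All delays are at most $hW$, so it suffices to bound $W$ independently of the trajectory. We may therefore assume that $W\ge K(\Lambda b+T+1)$.

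**Lemma 1.** *Every chain that spans at least $\Lambda$ stages crosses its first $\ell$ stages in time at most $\theta'\ell W$, for some $\ell\in\{1,\dots,\Lambda\}$.*

*Proof.* Number the stages of the chain from 1, and let $t_0$ be its acceptance time at stage 1.

*Choice of the scale.* During $(t_0,t_0+\Lambda W]$, stage 1 accepts at most $k(W+u\Lambda W)\le2kW$ packets. So one of the $K$ intervals
$$(t_0+K^{j-1}W,\ t_0+K^jW],\qquad j=1,\dots,K,$$
contains at most $2kW/K$ of these acceptances. For this $j$, set $\ell=K^j$ and $L=\ell W/K$. Let $t_1\le t_0+\ell W$ be the time at which the chain leaves stage $\ell$.

*Early and late packets.* Consider the packets that leave one of the stages $1,\dots,\ell$ during $[t_0,t_1]$. Call such a packet *early* if it is, or descends from, a packet accepted at stage 1 by time $t_0+L$. Call it *late* otherwise.

The data units of the early packets were accepted at stage 1 during $[t_0-\ell W,t_1]$. Their number is at most
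$$W+2u\ell W\le Y\triangleq(1+2/K)W .$$

A late packet either stems from an acceptance at stage 1 during the chosen interval, or belongs to a flow that starts in one of the stages $2,\dots,\ell$ and was generated during $[t_0-\ell W,t_1]$. The number of data units carried by late packets is therefore at most
$$\frac{2kW}{K}+\ell(b+2r\ell W)\le Z\triangleq\frac{(2k+3)W}{K}.$$

*Backward recursion.* For $t\in[t_0,t_1]$, let $G_i(t)\le Y$ count the data units that have an early packet leaving stage $i$ during $[t,t_1]$. Set $s_\ell=t_1$, so that $G_\ell(s_\ell)\ge1$.

Suppose that $i\ge2$, $s_i\in[t_0,t_1]$ and $G_i(s_i)\ge1$. Some server of stage $i$ releases $g\ge G_i(s_i)/k$ early packets during $[s_i,t_1]$. Let $n$ be the first of them, let $m$ attain the maximum in (1), and set $s_{i-1}=a_m$. Then
$$s_i-s_{i-1}\le T+1+(n-m).$$

If $s_{i-1}<t_0$, we stop. In this case (4) gives $s_i\le t_0+3W$.

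Otherwise, packets $m,\dots,n-1$ leave during $[t_0,t_1]$, and at most $Z$ of them are late. These packets and the $g$ packets above carry distinct data units, and were accepted during $[s_{i-1},t_1]$. The parents of the early ones are early and left stage $i-1$ during that interval. Thus
$$G_{i-1}(s_{i-1})\ge g+|n-m-Z|^+\ge1,$$
and
$$s_i-s_{i-1}\le G_{i-1}(s_{i-1})-\frac{G_i(s_i)}{k}+Z+T+1.\tag{5}$$

If the recursion reaches $i=1$, then a packet accepted by time $t_0+L$ leaves stage 1 at or after $s_1$. Hence $s_1\le t_0+L+W$.

We now sum (5) over the completed steps. Each intermediate $G_i(s_i)$ appears with coefficient $1-1/k=\theta$. In both ways of stopping,
$$t_1-t_0\le L+3W+Y+\ell(\theta Y+Z+T+1).$$
Since $\ell\ge K$, we have $L+3W+Y\le6\ell W/K$. Also, $\theta Y+Z+T+1\le\theta W+(2k+6)W/K$. The total is at most $\theta'\ell W$. ∎

**End of the proof.** Cut any chain into successive blocks given by Lemma 1, until fewer than $\Lambda$ stages remain. This gives $D_m\le\theta'mW+\Lambda W$. Hence
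$$W\le T+hb+\Big(\frac{\theta'uh}{2}+u\Lambda\Big)W\le T+hb+\Big(\frac{\theta'c_0}{2}+\frac1K\Big)W .$$
By (3), $W$ is bounded independently of the trajectory. ∎

### A.4 Proof of Theorem 3

We use two rails, $A$ and $B$. Everything sent to the other rails is lost. Set $K=14p$ and $J=20K$, so that $E=KJ^2$ and $b=6J^2$.

#### A.4.1 Slots

We first work on a line of stages, numbered by their position $i$. All events occur at integer times. A packet has *slot* $s$ at position $i$ if its transmission starts at time $s+i$. It reaches position $i+1$ just in time for slot $s$, and we say that it *arrives in slot* $s$. Likewise, a data unit that enters at position $i$ at time $s+i$ arrives in slot $s$.

A *step* is the crossing of one stage. By choosing the losses, we can make each server accept each data unit from $A$, from $B$, or not at all. Unless stated otherwise, a server accepts exactly the packets of its own rail.

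We use the following properties of a FIFO queue that serves one packet per slot. They hold however ties are broken.

- No packet moves to an earlier slot. Packets that arrive in different slots keep their order.
- Packets that all arrive in distinct slots keep their slots. If $n$ extra packets are added, each original packet moves by at most $n$ slots, and those that arrive before all the extra ones do not move.
- If at least $y$ packets arrive in the slots $(s,s+y]$ for every $y\le n$, then all the slots $(s,s+n]$ are occupied.

The rails are in *state* $\mathcal S(z,\ell)$ if:

- $A$ occupies all the slots $(z,z+3\ell]$, and $B$ all the slots $(z,z+5\ell]$;
- the last $2\ell$ of these data units on $A$ are the first $2\ell$ on $B$, and the two ranges share no other data unit.

Other data units may occupy slots up to $z$. They will never move.

#### A.4.2 The Doubling Lemma

**Lemma 2.** *Let $\ell=J^2\delta$, with $\delta$ a positive integer, and start from state $\mathcal S(z,\ell)$. Let $14\ell$ new data units, called the payload, arrive on rail $A$ in the slots $z+6\ell+pi$, for $i=1,\dots,14\ell$. There is a sequence of $E$ steps with the following properties.*

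*1/ Every data unit keeps at least one packet, and no slot beyond $z+(K+17)\ell$ is used.*

*2/ Let $z^*=z+(K+5)\ell$. At the end, the payload lies beyond slot $z^*-2\ell$, and all the other data units lie in slots up to $z^*$. After some redundant packets are dropped, the state is $\mathcal S(z^*,2\ell)$.*

*3/ The first payload data unit has a single packet, which has moved by at least $\ell$ slots.*

*Proof.* Set $\Delta=J\delta=\ell/J$. We perform $KJ$ *rounds* of $J$ steps each. After $n$ rounds, define the *front* $t=z+n\Delta$, and let $m=5\ell-n\delta$. We maintain three invariants.

- **(I1)** Rail $A$ occupies all the slots $(t,t+3\ell]$. Beyond them it carries exactly the payload.
- **(I2)** Rail $B$ occupies all the slots $(t,t+m]$. We call the data units in these slots *active*, and all others *passive*.
- **(I3)** The active data units present on $A$ are exactly those whose slot $\beta(x)$ on $B$ is at most $t+2\ell$. Each such $x$ lies on $A$ within $(t,t+3\ell]$. The number $g(x)$ of passive packets that precede it in this range satisfies
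$$g(x)\ge\ell-n\delta-\frac4J\big(\beta(x)-z\big).\tag{6}$$

The invariants hold for $n=0$. For $n\le KJ$, we have $n\delta\le\ell/20$ and $\beta(x)-z\le(K+2)\ell\le2K\ell$. The right side of (6) is thus at least $\ell-\ell/20-2\ell/5>\ell/2$. Consequently,
$$\text{every active packet on }A\text{ lies in }(t+\ell/2,\ t+3\ell].\tag{7}$$
We also have $m\ge4\ell$ and $\Delta\le\ell/4$.

We now describe one round. At its start, let $P$ be the $\delta$ packets in the slots $(t,t+\delta]$ of $A$. They are passive by (7). For $i=1,\dots,J$, let $Q_i$ be the data units in the slots $(t+(i-1)\delta,t+i\delta]$ of $B$. By (I3), they are present on both rails.

*Steps $i=1,\dots,J-1$ (exchange).* Server $A$ accepts $Q_i$ from rail $B$, and server $B$ accepts $Q_i$ from rail $A$. We claim that, after step $i$:

**(a)** Rail $A$ still occupies $(t,t+3\ell]$. The first $(i+1)\delta$ of these slots hold $P\cup Q_1\cup\dots\cup Q_i$. Its other packets have kept their order and have moved by at most $i\delta$. The payload has not moved.

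**(b)** The active data units occupy $(t+i\delta,t+m+i\delta]$ on $B$. Those outside $Q_1\cup\dots\cup Q_i$ have kept their order and have moved by at most $i\delta$. Those in slots up to $t+\ell/2$ have not moved. Each data unit of $Q_1\cup\dots\cup Q_i$ has a slot on $B$ at least equal to its slot on $A$ at the start of the round.

Both claims follow by induction on $i$. On $A$, step $i$ adds $\delta$ arrivals in $(t+(i-1)\delta,t+i\delta]$. By (7), it removes $\delta$ arrivals that lie in $(t+\ell/2,t+3\ell]$, hence after the added ones. So the same $3\ell$ slots remain occupied. The $(i+1)\delta$ packets that arrive in $(t,t+i\delta]$ are served first. On $B$, step $i$ removes the first $\delta$ active packets. It adds $\delta$ arrivals in $(t+\ell/2,t+3\ell]$, which is inside the occupied range.

*Step $J$ (refill).* Let $t'=t+\Delta$. The block $Q_J$ is still in the slots $(t'-\delta,t']$ of $B$. It becomes passive, and rail $B$ is left unchanged. By (b), invariant (I2) holds for the new front $t'$.

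Let $V$ be the set of data units now in the slots $(t',t'+2\ell]$ of $B$. Let $V_0$ be the set of those that were in $(t',t+2\ell]$ at the start of the round. By (b), $V_0\subseteq V$, so $|V\setminus V_0|=\Delta$. By (a) and (I3), $V_0$ is exactly the set of active data units that lie on $A$ beyond $t'$.

Server $A$ accepts all the packets of rail $A$ except those of $Q_1\cup\dots\cup Q_{J-1}$, which lie in slots up to $t'$. It also accepts $V\setminus V_0$ from rail $B$. These $\Delta$ extra packets arrive in $(t',t'+2\ell]$, inside the occupied range $(t',t+3\ell]$. This range therefore extends to $t'+3\ell$, and the payload stays behind it. This proves (I1), and (I3) except for (6).

*Verification of (6).* There are three cases for $x\in V$.

1. Suppose $x\in V_0$. The only passive packets that no longer count in $g(x)$ are those of $P$. So $g(x)$ decreases by at most $\delta$, whereas $\beta(x)$ does not decrease.

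2. Suppose $x\in Q_1\cup\dots\cup Q_{J-1}$, and let $s$ be its slot on $A$ at the start of the round. By (b), it arrives in step $J$ in a slot at least $s$. By (a), the passive packets outside $P$ that started in $(t,s-\Delta]$ arrive strictly before it. So $g(x)$ decreases by at most $\delta+\Delta$. By (7), $\beta(x)$ has increased by at least $\ell/2-\Delta\ge\ell/4$. The right side of (6) has thus decreased by at least $\delta+\ell/J=\delta+\Delta$.

3. Otherwise, $x$ was beyond slot $t+2\ell$ on $B$ at the start of the round. In step $J$, it is preceded by all the packets that arrive from $A$ in the slots $(t',t+2\ell]$. If they are all passive, then $g(x)\ge2\ell-\Delta\ge\ell$. If one of them is some $y\in V_0$, then $g(x)\ge g(y)$ and $\beta(x)>\beta(y)$. In that case, (6) for $x$ follows from (6) for $y$.

The invariants therefore hold after every round. No data unit disappears, because the only data units ever removed from $A$ are active ones, which are present on $B$.

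*The payload.* The payload moves only in refill steps. By induction on the rounds, when the front is $t$, its $i$-th packet has slot
$$\max(z+6\ell+pi,\ t+3\ell+i).$$
After $(K-2)J$ rounds, the front is $t_1=z+(K-2)\ell$. Since $K-5\ge14(p-1)$, the second term is then the larger one for every $i\le14\ell$. The payload fills $(t_1+3\ell,t_1+17\ell]$, and it moves by exactly $\Delta$ in each later round.

Note that $z^*=t_1+7\ell$. In the first step of the next round, server $B$ also accepts from $A$ the payload packets in the slots $(z^*,z^*+10\ell]$. During the remaining $2J$ rounds, the active packets on $B$ never go beyond slot $t_1+2\ell+5\ell=z^*$. The new packets on $B$ thus keep their slots and affect nothing.

At the end, the payload fills $(z^*-2\ell,z^*+12\ell]$ on $A$. The data units in the slots $(z^*,z^*+10\ell]$ of $B$ appear on $A$ in the same order, $2\ell$ slots later. Dropping the packets of $A$ beyond $z^*+6\ell$ loses no data unit, and gives the state $\mathcal S(z^*,2\ell)$. This proves Items 1/ and 2/.

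The first payload data unit is on $A$ only. It has moved by $(K-3)\ell+1-p\ge\ell$ slots, which proves Item 3/. ∎

#### A.4.3 Iteration

At position 0, let $6J^2$ data units arrive from the source in slot 1. Server $A$ accepts the first $3J^2$, and server $B$ the last $5J^2$. This *seed* gives the state $\mathcal S(0,J^2)$.

Call *epoch* $q\ge1$ the $q$-th application of Lemma 2. Its parameters are
$$\ell_q=2^{q-1}J^2,\qquad z_1=0,\qquad z_{q+1}=z_q+(K+5)\ell_q .$$
Slots never decrease along a chain, so epoch $q$ gives some data unit a delay of at least $\ell_q\ge2^q$. We can stop after any epoch, and let all the packets continue on their own rails to their destinations.

**Ladder.** The seed uses the first stage, and each epoch uses the next $E$ stages. Every payload comes from the source and travels on rail $A$ in its prescribed slots. Since
$$z_q+6\ell_q=z_{q-1}+(K+17)\ell_{q-1},$$
the payload of epoch $q$ lies beyond all the slots used by the earlier epochs. It also lies beyond the seed. It therefore does not interact with any packet before its own epoch.

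After the seed, successive generations are at least $p$ apart, so the flow is $\gamma_{1/p,b}$-constrained. There is room for $\lfloor(H-1)/E\rfloor$ epochs, which proves Item 2/.

**Ring.** The two entry stages cut the ring into two arcs, each with at least $E$ stages. Unroll the ring into successive arcs $0,1,2,\dots$. The seed enters at the start of arc 0. Epoch $q$ uses the first $E$ stages of arc $q$, and its payload comes from the flow that starts there. In all the other stages, each server accepts the packets of its own rail. Each flow spans two arcs, so the payload of epoch $q$ is still present throughout epoch $q+1$.

It remains to check that two passes through the same physical server do not interact. Arc 0 uses slots up to $5\ell_1$, and $5\ell_1+p<z_2-\ell_2$. Arc $q\ge1$ uses only slots in
$$(z_q-\ell_q,\ z_q+(K+17)\ell_q].$$
Moreover,
$$z_{q+2}-\ell_{q+2}=z_q+(3K+11)\ell_q>z_q+(K+17)\ell_q+p .$$
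Real time equals slot plus position. Hence each server is empty between two passes, and the generations of each flow after the seed are at least $p$ apart. The construction is thus a trajectory of the ring, for any number of epochs. This proves Item 1/. ∎

### A.5 Proof of Proposition 1

Rescale time so that $R=1$. Consider any rail in case (a), and the lossless rail in case (b). Below, we consider only the servers of this rail. In both cases:

**(P)** A data unit accepted at stage $v$ at time $a$ either starts at $v$ and was generated at time $a$, or leaves stage $v-1$ at or after time $a$.

In case (b), this holds because every data unit crosses every server of the rail on its route. It is accepted at $v$ no later than when it leaves $v-1$.

**One server.** Compare the server with a fictitious constant-rate server that has the same arrivals. By (1), each real departure occurs at most $T$ after the fictitious one.

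Given $t$, let $s$ be the start of the fictitious busy period that contains $t-T-1$. If there is none, let $s=t-T-1$. Let $I$ be the set of data units accepted at or after $s$, and $X$ the set of those that leave the real server at or after $t$. Then
$$X\subseteq I,\qquad|I\setminus X|\ge t-s-T-2.\tag{8}$$

**Backward path.** Let a data unit $x$ leave stage $v$ at time $t_0$. For $i=0,1,\dots$, apply (8) at stage $v-i$ and time $t_i$. Call the resulting objects $t_{i+1}=s$, $I_i$ and $X_i$. Let $\Lambda_j=t_{(j-1)N}-t_{jN}$ be the duration of the $j$-th lap.

Consider a data unit of $f$ in $I_i$, and let $i'\ge i$ be the first index at which the path is at the first stage of $f$. By (P) and (8), this data unit belongs to $X_{i+1},\dots,X_{i'}$, and it was generated at or after $t_{i'+1}$. In particular, $x$ was generated at or after $t_0-\Lambda_1$.

It also follows that, within one traversal of the route of $f$, no data unit of $f$ belongs to two of the sets $I_i\setminus X_i$. Those that belong to one of them were generated during the time spanned by the traversal.

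The first $n$ laps meet at most $n+1$ traversals of each route, and these lie within the first $n+1$ laps. Summing (8) over $n$ laps gives, with $B=\sum_fb_f$,
$$\sum_{j\le n}\Lambda_j-nN(T+2)\le(n+1)B+u\sum_{j\le n+1}\Lambda_j .$$
With $C=2B+N(T+2)$, we obtain
$$(1-u)\sum_{j\le n}\Lambda_j\le nC+u\Lambda_{n+1}.$$

Once the path has gone back before the first generation, each lap lasts $N(T+1)\le C$. So there is a smallest $n\ge1$ such that $\Lambda_{n+1}\le C/(1-u)$. Each of $\Lambda_2,\dots,\Lambda_n$ exceeds $C/(1-u)$. Hence $(1-u)\Lambda_1\le C+uC/(1-u)$, that is, $\Lambda_1\le C/(1-u)^2$. This bounds the delay of every delivered data unit. ∎

### A.6 Proof of Proposition 2

The source generates data units 1, 2 and 3 at time 0. Rail 2 carries all three, in order and without delay. Rail 1 carries only data unit 2. All other packets are lost. The first server of rail 1 takes time $1/R$, and the later ones take no time.

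No POF of rail 1 ever receives data unit 1, so each of them holds data unit 2 for its whole timeout $\omega_v$. Data unit 2 thus leaves stage $v$ of rail 1 at time $D_v=D_{v-1}+\omega_v$, with $D_1=1/R$.

Now modify this trajectory by letting data unit 3 cross from rail 2 to rail 1 at the input of stage $v$. It reaches the POF at time 0, and data unit 2 reaches it at time $D_{v-1}$. A safe timeout therefore satisfies $\omega_v\ge D_{v-1}$. Hence $D_H\ge2^{H-1}/R$.

Finally, in the original trajectory, let the connection from rail 2 to the destination lose data unit 2. All three data units are delivered, and data unit 2 has delay $D_H$. ∎

### A.7 Proof of Theorem 4

Let $g_n$ be the generation time of data unit $n$, and define
$$\phi_n=\max_{m\le n}\Big(g_m+\frac{n-m}{R}\Big).$$
Then $\phi_m\le\phi_n-(n-m)/R$ for $m\le n$. Since $n-m+1\le b+R(g_n-g_m)$, we also have $g_n\le\phi_n\le g_n+(b-1)/R$.

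Let $\lambda=T+2/R$. The *depth* of a server is the largest number of servers on a path from the source up to and including it. We prove by induction on $j$ that a server of depth $j$ that accepts data unit $n$ releases it by time $\phi_n+j\lambda$. By the induction hypothesis, or because $g_m\le\phi_m$, any data unit $m$ that this server accepts arrives by time $\phi_m+(j-1)\lambda$.

Let $t$ be the departure time of $n$. If $n$ spends no time in the server, there is nothing to prove. Otherwise, let $s$ be the smallest time such that the server holds a data unit numbered at most $n$ throughout $[s,t)$. No such data unit accepted before $s$ is present after $s$.

Let $q\ge1$ be the number of data units numbered at most $n$ that are accepted during $[s,t]$. During $(s,t)$, the server starts only these packets of the flow. It can also finish one other packet that was already in progress. The service guarantee gives
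$$R(t-s-T)\le q+1.$$

Because of the PEF, these $q$ packets have distinct numbers. One of them thus has a number $m\le n-q+1$, and
$$s\le\phi_m+(j-1)\lambda\le\phi_n-\frac{q-1}{R}+(j-1)\lambda .$$
Combining the last two displays gives $t\le\phi_n+j\lambda$. All depths are at most $H$, so the delay is at most $(b-1)/R+H\lambda$. ∎
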